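\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\hmu}{\hat\mu}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\id}{\overset{D}{\to}}
\newcommand{\ip}{\overset{P}{\to}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\title{\bf Functional Spherical Autocorrelation with an Estimated Centre: Exact Conditions and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yeh, Rice and Dubin proved a central limit theorem for finitely many sample spherical autocorrelations of a functional strong white noise. They assume a root-$n$ estimator of the centre and locally bounded second inverse moments. We replace these assumptions by one that is necessary and sufficient for an arbitrary estimator of the centre: the sample mean of the spatial signs must be $o_P(n^{-1/4})$. We also find the exact condition for the portmanteau statistic with any diverging number $H=o(n)$ of lags. The sample spatial median meets both conditions for every law without atoms. For serially dependent series we prove asymptotic normality under one inverse moment, and show that no lower order suffices. With $p\le1$ inverse moments the minimax rate of estimation is $n^{-(1+p)/4}$, and the sample spherical autocorrelation attains it.
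\end{abstract}

\section{Introduction}

Daily price curves, and many other records of a continuously monitored process, are naturally treated as time series with values in a Hilbert space; see Bosq (2000) and H\"ormann and Kokoszka (2010). The usual first diagnostic for such a series is a correlogram with white noise bands. Correlograms built from norms of autocovariance operators, as in Kokoszka et al.\ (2017) and Mestre et al.\ (2021), rely on moment conditions and do not show the sign of the dependence. Yeh et al.\ (2023) introduced an alternative that avoids both problems.

To describe it, let $S(x)=x/\|x\|$, with $S(0)=0$, and let $\mu$ be the spatial median of a stationary series $\{X_i\}$. Given an estimator $\hmu$ of $\mu$, the spherical autocorrelation at lag $h$ and its sample version are
\begin{equation}\label{eq-rho}
\rho_h=\E\inp{S(X_0-\mu)}{S(X_h-\mu)},\qquad
\hat\rho_h=\frac1n\sum_{i=1}^{n-h}\inp{S(X_i-\hmu)}{S(X_{i+h}-\hmu)}.
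\end{equation}
The main result of Yeh et al.\ (2023), their Theorem 2, concerns independent and identically distributed (iid) observations. It says that, for fixed $H$, the vector $\sqrt n(\hat\rho_1,\dots,\hat\rho_H)$ has the same Gaussian limit as when $\mu$ is known, provided that for some $c>0$
\begin{equation}\label{eq-old}
\sqrt n(\hmu-\mu)\text{ is uniformly tight}\quad\text{and}\quad
\sup_{\|u\|\le c}\E\|X_0-\mu-u\|^{-2}<\infty .
\end{equation}

This leaves three questions. The first is how much of \eqref{eq-old} is needed. It excludes Gaussian curves with two principal components, and also Brownian motion multiplied by an independent uniform volatility on $(0,1)$. The second is whether $H$ may grow with $n$. The third is how accurate $\hat\rho_h$ is under serial dependence, where only consistency was established.

We answer all three. For iid data and any estimator $\hmu$, let $\bar S_n=n^{-1}\sum_iS(X_i-\hmu)$. We show that the central limit theorem holds if and only if $n^{1/4}\|\bar S_n\|\to0$ in probability. If $H\to\infty$ and $H/n\to0$, the standardized portmanteau statistic is asymptotically standard normal if and only if $H^{1/8}n^{1/4}\|\bar S_n\|\to0$ in probability. For the sample spatial median of a law without atoms, both conditions are automatic. For the class of all root-$n$ estimators, the exact replacement for the inverse moment in \eqref{eq-old} is $\PP(\|X_0-\mu\|\le t)=o(t^{1/2})$. Under dependence, in contrast, an inverse moment is indispensable, and the critical order is one.

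The main difficulty is to control $\hat\rho_h$ uniformly over all possible centres. These range over an infinite-dimensional space, and $S$ is discontinuous at the origin. We write the kernel $\inp{S(x-\theta)}{S(y-\theta)}$ as a rapidly convergent mixture of products of one-dimensional sign functions, in each of which $\theta$ appears only as a real threshold. This representation comes from the arcsine identity and the sine series used by Krivine (1979) in proving Grothendieck's inequality; see also Alon and Naor (2006). We combine it with a monotonicity property of $S$, which bounds the effect of moving the centre by the size of the mean sign.

Several other lines of work are related. At lag zero, the effect of an estimated centre on the spatial sign covariance was studied by D\"urre et al.\ (2014), whose central limit theorems use an inverse moment of order $3/2$, and by Boente et al.\ (2019) for functional data. Paindaveine and Verdebout (2016) and Zhao et al.\ (2023) treat high-dimensional sign-based white noise tests with a known centre. L\'opez-Oriona et al.\ (2026) give a different robust test for functional series. Portmanteau statistics with many lags based on ordinary autocovariances are studied by Hong (1996), Characiejus and Rice (2020) and Bai et al.\ (2025). Dimension-invariant uniform consistency of averages of spatial signs is the subject of Gnettner et al.\ (2026). Our auxiliary inequality \eqref{eq-M} is of that type, and we claim no novelty for it. We know of no earlier weakening of \eqref{eq-old} for $\hat\rho_h$.

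Section \ref{sec-method} contains the definitions and results. Section \ref{sec-impl} explains how to use them and gives examples, and Section \ref{sec-conc} concludes. The proofs are in the Appendix.

\section{Problem statement and methodology}\label{sec-method}

Let $\HH$ be a real separable Hilbert space, such as $L^2[0,1]$. We observe $X_1,\dots,X_n$, $n\ge2$, from a strictly stationary series in $\HH$. We write $X$ for a generic observation and $P$ for its law. A strong white noise is an iid series. The Hilbert--Schmidt norm is $\|\cdot\|_2$.

\subsection{Spherical autocorrelation and the centring defect}

Put $F(\theta)=\E S(X-\theta)$. The following assumption is in force throughout.

\begin{assumption}\label{as-1}
The point $\mu\in\HH$ satisfies $F(\mu)=0$ and $\PP(X=\mu)<1$.
\end{assumption}

A spatial median, that is, a minimizer of $\theta\mapsto\E(\|X-\theta\|-\|X\|)$, always exists. It satisfies Assumption \ref{as-1} whenever it is not an atom of $P$ (Kemperman, 1987; Gervini, 2008). Write
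\[
U_i=S(X_i-\mu),\qquad C_P=\E(U_0\otimes U_0),\qquad \sigma=\|C_P\|_2 .
\]
For a strong white noise $\rho_h=\|F(\mu)\|^2$ when $h\ge1$, so Assumption \ref{as-1} says exactly that $\rho_h=0$ and $\sigma>0$.

An \emph{estimator} $\hmu=\hmu_n$ is any random element of $\HH$ defined on the same probability space as the data. It need not be consistent, and it may depend on the order of the observations, as the recursive estimator of Cardot et al.\ (2013) does. Define $\hat\rho_h$ by \eqref{eq-rho}, and let $\tilde\rho_h$ be the same statistic with $\mu$ in place of $\hmu$. Set
\[
\hat U_i=S(X_i-\hmu),\qquad \bar S_n=\frac1n\sum_{i=1}^n\hat U_i,\qquad
\hat\sigma=\Big\|\frac1n\sum_{i=1}^n\hat U_i\otimes\hat U_i\Big\|_2 .
\]

\begin{definition}{\rm
The \emph{centring defect} of $\hmu$ is $\hat B_n=\sqrt n\,\|\bar S_n\|^2$.}
\end{definition}

A \emph{sample spatial median} is a minimizer of $\theta\mapsto\sum_i\|X_i-\theta\|$, selected by a fixed measurable rule. Directional derivatives at a minimizer are nonnegative, so this estimator satisfies
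\begin{equation}\label{eq-ties}
\|\bar S_n\|\le n^{-1}\#\{i\le n:X_i=\hmu\}.
\end{equation}

\subsection{Inference for a white noise when $\mu$ is known}

For a strong white noise and fixed $H$, Theorem 1 of Yeh et al.\ (2023) gives
\begin{equation}\label{eq-oracle}
\sqrt n(\tilde\rho_1,\dots,\tilde\rho_H)^\top\id\N_H(0,\sigma^2\mathbb I_H).
\end{equation}
This is the central limit theorem for bounded $H$-dependent vectors, and it needs only $\E U_0=0$. Our first result is its counterpart for many lags. Let
\[
c_h=1-\frac hn,\qquad \nu=\sum_{h=1}^Hc_h,\qquad
\tilde Q_{n,H}=n\sum_{h=1}^H\tilde\rho_h^2,\qquad \hat Q_{n,H}=n\sum_{h=1}^H\hat\rho_h^2 .
\]

\begin{theorem}\label{thm-known}
Let $\{X_i\}$ be a strong white noise. If $H\to\infty$ and $H/n\to0$, then
\[
\frac{\tilde Q_{n,H}-\nu\sigma^2}{\sigma^2\sqrt{2H}}\id\N(0,1).
\]
\end{theorem}

\subsection{Inference for a white noise when $\mu$ is unknown}

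The next theorem is our main result.

\begin{theorem}\label{thm-main}
Let $\{X_i\}$ be a strong white noise and let $\hmu$ be any estimator.
\begin{enumerate}
\item[(i)] There is a random variable $D_n$, not depending on $\hmu$, such that
\begin{equation}\label{eq-exp}
\max_{1\le h<n}\big|\sqrt n(\hat\rho_h-\tilde\rho_h)-c_h\hat B_n\big|
\le D_n\big(\|\bar S_n\|+n^{-1/2}\big)^{1/4}
\end{equation}
and $\E D_n\le C\log^3n$, where $C$ is an absolute constant.
\item[(ii)] For fixed $H\ge1$,
\begin{equation}\label{eq-clt}
\sqrt n(\hat\rho_1,\dots,\hat\rho_H)^\top\id\N_H(0,\sigma^2\mathbb I_H)
\end{equation}
if and only if $\hat B_n\ip0$. In that case $\hat\sigma\ip\sigma$.
\item[(iii)] If $H\to\infty$ and $H/n\to0$, then
\begin{equation}\label{eq-many}
\hat Z_{n,H}:=\frac{\hat Q_{n,H}-\nu\hat\sigma^2}{\hat\sigma^2\sqrt{2H}}\id\N(0,1)
\end{equation}
if and only if $H^{1/4}\hat B_n\ip0$.
\end{enumerate}
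\end{theorem}

The event $\hat\sigma=0$ requires all observations to be equal. Its probability tends to zero, and $\hat Z_{n,H}$ may be defined arbitrarily on it. Part (i) shows that an error in the centre shifts the whole correlogram upwards by an observable amount. Parts (ii) and (iii) say when that shift matters. They yield the following replacements for \eqref{eq-old}.

\begin{corollary}\label{cor}
Let $\{X_i\}$ be a strong white noise.
\begin{enumerate}
\item[(i)] If $P$ has no atoms and $\hmu$ is a sample spatial median, then \eqref{eq-clt} holds, and \eqref{eq-many} holds for every $H\to\infty$ with $H/n\to0$.
\item[(ii)] The limit \eqref{eq-clt} holds for every estimator with $\sqrt n\|\hmu-\mu\|=O_P(1)$ if and only if
\begin{equation}\label{eq-ball}
\PP(\|X-\mu\|\le t)=o(t^{1/2}),\qquad t\downarrow0 .
\end{equation}
The condition remains necessary if $\sqrt n(\hmu-\mu)$ is required to be uniformly tight.
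\item[(iii)] If $\E\|X-\mu\|^{-3/4}<\infty$ and $\sqrt n\|\hmu-\mu\|=O_P(1)$, then \eqref{eq-many} holds for every $H\to\infty$ with $H/n\to0$.
\end{enumerate}
\end{corollary}

Under \eqref{eq-old} the probability in \eqref{eq-ball} is $O(t^2)$. Thus part (ii) contains Theorem 2 of Yeh et al.\ (2023).

\subsection{Inference for $\rho_h$ under serial dependence}

Let $\alpha(k)$, $k\ge1$, be the strong mixing coefficients of the series. Suppose that $\PP(X=\mu)=0$, and let $J_i=(I-U_i\otimes U_i)/\|X_i-\mu\|$ be the derivative of $S$ at $X_i-\mu$. When $\E\|X-\mu\|^{-1}<\infty$, put
\[
\Gamma=\E J_0,\qquad b_h=\E(J_0U_h+J_hU_0).
\]

\begin{theorem}\label{thm-dep}
Let $\{X_i\}$ be strictly stationary and ergodic, with $\PP(X=\mu)=0$. Fix $h,H\ge1$.
\begin{enumerate}
\item[(i)] If $\hmu\to\mu$ almost surely, then $\hat\rho_h\to\rho_h$ almost surely.
\item[(ii)] If $\E\|X-\mu\|^{-1}<\infty$ and $\sqrt n\|\hmu-\mu\|=O_P(1)$, then
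\[
\hat\rho_h=\tilde\rho_h-\inp{b_h}{\hmu-\mu}+o_P(n^{-1/2}).
\]
\item[(iii)] Suppose that $\E\|X-\mu\|^{-1}<\infty$, $\sum_k\alpha(k)<\infty$, $P$ is not concentrated on a line, and $\hmu$ is a sample spatial median. Then $\Gamma$ has a bounded inverse, and $\sqrt n(\hat\rho_h-\rho_h)_{1\le h\le H}\id\N_H(0,\Sigma)$, where
\[
\Sigma_{hl}=\sum_{i\in\mathbb Z}\Cov(\psi_{0,h},\psi_{i,l}),\qquad
\psi_{i,h}=\inp{U_i}{U_{i+h}}-\inp{\Gamma^{-1}b_h}{U_i}.
\]
\end{enumerate}
\end{theorem}

Part (i) removes both inverse moment assumptions from Theorem 3 of Yeh et al.\ (2023). In view of Corollary \ref{cor}(i), one might hope to remove the inverse moment from part (iii) as well. This cannot be done, and we now determine what is lost without it. The operator
\[
A=\E\,\frac{I-U_0\otimes U_0}{1+\|X_0-\mu\|}
\]
measures how far $P$ is from being concentrated on a line.

\begin{definition}{\rm
For $0\le p\le1$ and $K\ge1$, let $\mathcal P(p,K)$ be the class of strictly stationary series with $F(\mu)=0$, $\PP(X=\mu)=0$, $\PP(X_i=X_j)=0$ for $i\ne j$, and
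\[
\sum_{k\ge1}\alpha(k)\le K,\qquad A\succeq K^{-1}I,\qquad \E\|X-\mu\|^{-p}\le K .
\]}
\end{definition}

\begin{theorem}\label{thm-minimax}
Let $\dim\HH\ge2$ and $h\ge1$, and let $\hat\rho_h$ be centred at a sample spatial median.
\begin{enumerate}
\item[(i)] For $K\ge40h$ there are constants $c,c'>0$, depending only on $K$ and $h$, such that for all $n>h$ and $0\le p\le1$,
\[
c\,n^{-(1+p)/4}\le\inf_{T_n}\sup_{\mathcal P(p,K)}\E|T_n-\rho_h|
\le\sup_{\mathcal P(p,K)}\E|\hat\rho_h-\rho_h|\le c'\,n^{-(1+p)/4}.
\]
The infimum is over all measurable functions of $X_1,\dots,X_n$.
\item[(ii)] There is a bounded, $h$-dependent, strictly stationary series, without ties and not concentrated on a line, such that $\E\|X-\mu\|^{-p}<\infty$ for every $0\le p<1$ and $\sqrt n(\hat\rho_h-\rho_h)$ is not tight.
\end{enumerate}
\end{theorem}

\section{Implementation and examples}\label{sec-impl}

Away from the data points, $-\bar S_n$ is the gradient at $\hmu$ of $\theta\mapsto n^{-1}\sum_i\|X_i-\theta\|$. Theorem \ref{thm-main} therefore gives a stopping rule for iterative computation of the spatial median. Any output with $\|\bar S_n\|\le n^{-1/2}$ satisfies the conditions in parts (ii) and (iii), and no further analysis of the algorithm is needed.

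With such a centre, the pointwise white noise band is $\pm z\hat\sigma/\sqrt n$, where $z$ is the appropriate standard normal quantile. The portmanteau test refers $\hat Q_{n,H}/\hat\sigma^2$ to the $\chi^2(\nu)$ distribution. It has the nominal asymptotic size along every sequence $1\le H=o(n)$, as one sees by passing to subsequences on which $H$ is constant or diverges. Using $\nu$ degrees of freedom instead of $H$ plays the role of the correction of Ljung and Box (1978).

\subsection{White noise processes}

The four white noises simulated by Yeh et al.\ (2023) have no atoms, so Corollary \ref{cor}(i) covers them. It also covers the Gaussian process with two components in their additional simulations, for which $\E\|X-\mu\|^{-2}=\infty$.

The choice of centre can decide whether the bands are valid. Let $X=V^2S(W)$, where $V$ is uniform on $(0,1)$ and $W$ is an independent Brownian motion. This law is bounded, symmetric and without atoms, so \eqref{eq-clt} holds with the sample spatial median. The sample mean $\bar X$ is also root-$n$ consistent for $\mu=0$. However, $F$ is odd and $\PP(\|X\|\le t)=\sqrt t$ for $t\le1$, so \eqref{eq-lowF} below gives
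\[
\sqrt n\|F(\bar X)\|^2\ge\sqrt n\|\bar X\|/162 .
\]
The right side does not tend to zero in probability. By \eqref{eq-BB} and Theorem \ref{thm-main}(ii), the limit \eqref{eq-clt} fails with the sample mean. D\"urre et al.\ (2014) observed a similar contrast between the two centres in simulations at lag zero.

\subsection{Functional time series models}

The vector $b_h$ vanishes if $X_0$ and $X_h$ are independent. It also vanishes if $(X_0-\mu,X_h-\mu)$ has the same law as its negative, because $S$ is odd and its derivative is even. This symmetry holds for every stationary Gaussian series, including Gaussian functional autoregressions. For such models, under the conditions of Theorem \ref{thm-dep}(ii), estimation of the centre is negligible even when $\rho_h\ne0$. In general the correction is needed: $b_h\neq0$ for the truncated series in the proof of Theorem \ref{thm-minimax}(ii).

\section{Conclusion}\label{sec-conc}

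For a strong white noise, the validity of inference based on spherical autocorrelations is decided by the centring defect. The sample spatial median needs no inverse moment, for any $o(n)$ lags, when the law has no atoms. Under serial dependence one inverse moment gives a central limit theorem, and with fewer no estimator attains the root-$n$ rate uniformly.

We do not claim that the exponent $1/4$ or the logarithmic factor in Theorem \ref{thm-main}(i) is optimal. The limit theorems concern a fixed law. They do not cover residuals of fitted models or $H$ proportional to $n$.

\appendix
\section{Technical details and proofs}

We translate the data so that $\mu=0$, except in the lower bound of Theorem \ref{thm-minimax}. The letters $c,C$ denote positive absolute constants whose values may vary; subscripts indicate dependence on parameters. For a function $u$ on $\HH$ we write $Pu=\E u(X)$, $P_nu=n^{-1}\sum_iu(X_i)$, $\bar u=u-Pu$ and $|u|_P=(Pu^2)^{1/2}$. In Sections \ref{app-prelim}--\ref{app-cor} the observations are iid.

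\subsection{Preliminary lemmas}\label{app-prelim}

\begin{lemma}\label{lem-geo}
Let $x\ne0$, $J(x)=(I-S(x)\otimes S(x))/\|x\|$ and $z=\|\theta\|/\|x\|$. Then
\begin{equation}\label{eq-lip}
\|S(x-\theta)-S(x)\|\le2\min(1,z),\qquad
\|S(x-\theta)-S(x)+J(x)\theta\|\le Cz\min(1,z).
\end{equation}
For all $a,b,\theta,\theta'\in\HH$,
\begin{align}
(\|a\|+\|b\|)\|S(a)-S(b)\|^2&\le2\inp{S(a)-S(b)}{a-b},\label{eq-mono}\\
\E\|S(X-\theta)-S(X-\theta')\|^2&\le2\|F(\theta)-F(\theta')\|.\label{eq-self}
\end{align}
\end{lemma}

\begin{proof}
The first bound follows from $\|a\|(S(a)-S(b))=a-b+(\|b\|-\|a\|)S(b)$. If $z>1/2$, the second follows from the first. If $z\le1/2$, it follows from Taylor's formula, since the second derivative of $S$ at $y\neq0$ has norm at most $C\|y\|^{-2}$.

For nonzero $a,b$, both sides of \eqref{eq-mono} equal $2(\|a\|+\|b\|)(1-\inp{S(a)}{S(b)})$. If one of them is zero the inequality is immediate. For $\theta\ne\theta'$, take $a=X-\theta$ and $b=X-\theta'$, use $\|a\|+\|b\|\ge\|\theta-\theta'\|$, and take expectations. This gives \eqref{eq-self}.
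\end{proof}

Let $(e_j)$ be an orthonormal basis of $\HH$, and let $(\gamma_j)$ be iid standard normal variables on an auxiliary space, with expectation $\E_g$. Put $g(x)=\sum_j\gamma_j\inp{x}{e_j}$ when the series converges and $g(x)=0$ otherwise. Then $g$ is jointly measurable. For fixed $x$ and $\theta$ we have $g(x)-g(\theta)=g(x-\theta)$ almost surely.

Define a finite signed measure $\lambda$ on the points $\omega=(k,g_1,\dots,g_k)$, with $k$ odd. On the part with a given $k$, it is $(-1)^{(k-1)/2}(\pi/2)^k/k!$ times the law of $k$ independent copies of $g$. Every power of $k$ is integrable with respect to the total variation measure $|\lambda|$. Set
\[
u_{\omega,\theta}(x)=\prod_{j=1}^k\sgn\big(g_j(x)-g_j(\theta)\big),\qquad
V_i(\theta)=S(X_i-\theta)-F(\theta),
\]
where $\sgn0=0$.

\begin{lemma}\label{lem-rep}
For all $x,y,\theta\in\HH$,
\begin{align}
\inp{S(x-\theta)}{S(y-\theta)}&=\int u_{\omega,\theta}(x)u_{\omega,\theta}(y)\,\lambda(d\omega),\label{eq-rep}\\
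\int|u_{\omega,\theta}-u_{\omega,0}|_P^2\,|\lambda|(d\omega)&\le C\|F(\theta)\|^{1/2}.\label{eq-dist}
\end{align}
There is also a random variable $M_n$ with $\E M_n^2\le C$ such that
\begin{equation}\label{eq-M}
\max_{m\le n}\sup_{\theta\in\HH}\Big\|\sum_{i=1}^mV_i(\theta)\Big\|\le\sqrt n\,M_n .
\end{equation}
\end{lemma}

\begin{proof}
If nonzero vectors $a,b$ form the angle $\phi\in[0,\pi]$, then $g(a)$ and $g(b)$ have opposite signs with probability $\phi/\pi$. Also $\|S(a)-S(b)\|=2\sin(\phi/2)\ge2\phi/\pi$. Hence
\begin{gather*}
\inp{S(a)}{S(b)}=\sin\Big(\frac\pi2\,\E_g[\sgn g(a)\sgn g(b)]\Big),\\
\E_g|\sgn g(a)-\sgn g(b)|\le\|S(a)-S(b)\|.
\end{gather*}
Both statements remain true if $a$ or $b$ is zero. Expand the sine, and write the $k$th power of the expectation using $k$ independent copies of $g$. This gives \eqref{eq-rep}.

Next use $|u_{\omega,\theta}-u_{\omega,0}|^2\le2|u_{\omega,\theta}-u_{\omega,0}|$ and telescope the product. The left side of \eqref{eq-dist} is then at most
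\[
2\,\E\|S(X-\theta)-S(X)\|\int k\,d|\lambda|,
\]
and \eqref{eq-self} applies because $F(0)=0$.

For \eqref{eq-M}, let $G_g$ be the distribution function of $g(X)$ for fixed $g$, and let $G_{g,m}$ be its empirical version from $m$ observations. For a unit vector $v$ we have $\inp{S(a)}{v}=\sqrt{\pi/2}\,\E_g[g(v)\sgn g(a)]$. Also $\int\sgn(y-t)\,dG(y)=1-G(t)-G(t-)$ for any distribution function $G$. By the Cauchy--Schwarz inequality, \eqref{eq-M} holds with
\[
M_n^2=\frac{2\pi}n\,\E_g\max_{m\le n}\big(m\|G_{g,m}-G_g\|_\infty\big)^2 .
\]
For fixed $g$, the sequence $m\|G_{g,m}-G_g\|_\infty$ is a submartingale. Doob's inequality and the bound $\PP(\sqrt n\|G_{g,n}-G_g\|_\infty>t)\le2e^{-2t^2}$ of Massart (1990) give $\E M_n^2\le8\pi$.
\end{proof}

We now introduce scalar versions of the statistics to be controlled. For $1\le h<n$ put
\begin{align*}
w_h(u_1,u_2)&=n^{-1/2}\sum_{i=1}^{n-h}\bar u_1(X_i)\bar u_2(X_{i+h}),\\
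l_h(u_1,u_2)&=n^{-1/2}\sum_{i=1}^{n-h}\big[\bar u_1(X_i)Pu_2+\bar u_2(X_{i+h})Pu_1\big].
\end{align*}
For $1\le H<n$ and a nonrandom vector $y$ with $\sum_{h<n}y_h^2\le1$, define the multilinear forms
\begin{align*}
\Lambda_1^y&=\sum_{h<n}y_hw_h(u_1,u_2),\\
\Lambda_2&=H^{-1/2}\sum_{h\le H}\big\{w_h(u_1,u_2)w_h(u_3,u_4)-\E[w_h(u_1,u_2)w_h(u_3,u_4)]\big\},\\
\Lambda_3&=H^{-1/2}\sum_{h\le H}w_h(u_1,u_2)\,l_h(u_3,u_4),\\
\Lambda_4&=\sqrt n\,\big\{P_n(u_1u_3)P_n(u_2u_4)-P(u_1u_3)P(u_2u_4)\big\}.
\end{align*}

\begin{lemma}\label{lem-mom}
Let $\Lambda$ be one of these forms, with nonrandom measurable arguments bounded by $2$ in absolute value. Let $\epsilon$ be the smallest of their norms $|u_j|_P$. Then
\[
\|\Lambda\|_{L^q}\le Cq^3(\epsilon+n^{-1/2}),\qquad q\ge2 .
\]
\end{lemma}

\begin{proof}
We use two bounds. First, let $\xi_i=f(X_i,X_{i+h},X_{i+2h})$ with $|f|\le C$. For any set $\mathcal I$ of at most $n$ indices,
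\begin{equation}\label{eq-bern}
\Big\|\sum_{i\in\mathcal I}(\xi_i-\E\xi_i)\Big\|_{L^q}\le C\big(\sqrt{nq}\,\|\xi_0\|_{L^2}+q\big).
\end{equation}
Indeed, splitting the indices by the residue of $\lfloor i/h\rfloor$ modulo $3$ gives three sums of independent variables. Bernstein's inequality applies to each.

Second, let $r\le4$, and let the coefficients $a_{\mathbf i}$ be indexed by $r$-tuples of distinct elements of $\{1,\dots,n\}$. Suppose that $\sum_{\mathbf i:\,i_j=m}a_{\mathbf i}^2\le1/n$ for every $j$ and $m$. Then
\begin{equation}\label{eq-dec}
\Big\|\sum_{\mathbf i}a_{\mathbf i}\prod_{j=1}^r\bar u_j(X_{i_j})\Big\|_{L^q}\le Cq^3\Big(\min_{j\le r}|u_j|_P+n^{-1/2}\Big).
\end{equation}
To see this, apply the decoupling inequality (de la Pe\~na and Gin\'e, 1999, Theorem 3.1.1). It bounds the left side by $C$ times the same norm with $X_{i_j}$ replaced by $X^{(j)}_{i_j}$, where $X^{(1)},\dots,X^{(r)}$ are independent copies of the series. Symmetrize in each copy and apply Khintchine's inequality $r$ times. For any $j\le r$, this gives the bound
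\[
Cq^{r/2}\Big\|\Big(\sum_{\mathbf i}a_{\mathbf i}^2\prod_{s=1}^r\bar u_s^2(X^{(s)}_{i_s})\Big)^{1/2}\Big\|_{L^q}
\le Cq^2\|P_n\bar u_j^2\|_{L^q}^{1/2}\le Cq^2\big(|u_j|_P+\sqrt{q/n}\big),
\]
where the last step uses \eqref{eq-bern}. This proves \eqref{eq-dec}.

The claim for $\Lambda_1^y$ is \eqref{eq-dec} with $r=2$.

Expand $\Lambda_2$ as a sum over $(i,j,h)$, with index tuple $(i,i+h,j,j+h)$ and coefficient $1/(n\sqrt H)$. At most $nH$ tuples have a prescribed value in a prescribed position. Thus \eqref{eq-dec} covers the tuples with distinct entries, whose terms have mean zero. The other tuples have $j\in\{i-h,i,i+h\}$. For each $h$ they form three sums as in \eqref{eq-bern}, with $\|\xi_0\|_{L^2}\le C\epsilon$. Their total contribution is at most
\[
C\frac{\sqrt H}{n}\big(\sqrt{nq}\,\epsilon+q\big)\le Cq(\epsilon+n^{-1/2}).
\]

The form $\Lambda_3$ has two parts, with index tuples $(i,i+h,j)$ and $(i,i+h,j+h)$. They carry the extra factors $Pu_4$ and $Pu_3$, respectively, and $|Pu_s|\le|u_s|_P$. The same argument applies with $r=3$. Terms with a repeated index have mean zero, because one observation occurs in exactly one centred factor.

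Finally, write
\[
\Lambda_4=\sqrt n(P_n-P)(u_1u_3)\cdot P_n(u_2u_4)+P(u_1u_3)\cdot\sqrt n(P_n-P)(u_2u_4).
\]
If $\epsilon$ is attained by $u_1$ or $u_3$, apply \eqref{eq-bern} to both terms. The other case is symmetric.
\end{proof}

For $\theta\in\HH$ define $\Lambda_1^y[\theta]=\int\Lambda_1^y(u_{\omega,\theta},u_{\omega,\theta})\,\lambda(d\omega)$. For the other three forms define
\[
\Lambda[\theta]=\iint\Lambda(u_{\omega,\theta},u_{\omega,\theta},u_{\omega',\theta},u_{\omega',\theta})\,\lambda(d\omega)\lambda(d\omega').
\]
To identify these quantities, let
\begin{gather*}
W_h(\theta)=\frac1{\sqrt n}\sum_{i=1}^{n-h}\inp{V_i(\theta)}{V_{i+h}(\theta)},\qquad
\ell_h(\theta)=\frac1{\sqrt n}\sum_{i=1}^{n-h}\inp{F(\theta)}{V_i(\theta)+V_{i+h}(\theta)},\\
\mathcal C(\theta)=\E[S(X-\theta)\otimes S(X-\theta)],\qquad
\sigma_\theta=\|\mathcal C(\theta)-F(\theta)\otimes F(\theta)\|_2,
\end{gather*}
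and let $\mathcal C_n(\theta)$ be the empirical version of $\mathcal C(\theta)$. The summands of $W_h(\theta)$ are orthogonal, so $\E W_h(\theta)^2=c_h\sigma_\theta^2$. By \eqref{eq-rep} and Fubini's theorem, for every sample and every $\theta$,
\begin{equation}\label{eq-ident}
\begin{aligned}
\Lambda_1^y[\theta]&=\sum_{h<n}y_hW_h(\theta),&
\Lambda_2[\theta]&=H^{-1/2}\Big(\sum_{h\le H}W_h(\theta)^2-\nu\sigma_\theta^2\Big),\\
\Lambda_3[\theta]&=H^{-1/2}\sum_{h\le H}W_h(\theta)\ell_h(\theta),\quad&
\Lambda_4[\theta]&=\sqrt n\big(\|\mathcal C_n(\theta)\|_2^2-\|\mathcal C(\theta)\|_2^2\big).
\end{aligned}
\end{equation}
Lemma \ref{lem-mom} and Minkowski's inequality give, for each of the forms,
\begin{equation}\label{eq-four}
\|\Lambda[0]\|_{L^4}\le C .
\end{equation}
The next lemma provides the uniformity in the centre.

\begin{lemma}\label{lem-unif}
Let $\mathcal L$ be a nonrandom collection of at most $n+3$ of the above forms. There is a random variable $\Xi_n$ with $\E\Xi_n^2\le C\log^6n$ such that
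\[
|\Lambda[\theta]-\Lambda[0]|\le\Xi_n\big(\|F(\theta)\|^{1/4}+n^{-1/2}\big)
\qquad\text{for all }\theta\in\HH,\ \Lambda\in\mathcal L .
\]
\end{lemma}

\begin{proof}
Write $\Lambda\{u,u'\}$ for $\Lambda(u,u,u',u')$, or for $\Lambda(u,u)$ if $\Lambda$ is bilinear. The total signed mass of $\lambda$ is $\sin(\pi/2)=1$. Hence in both cases $\Lambda[\theta]=\iint\Lambda\{u_{\omega,\theta},u_{\omega',\theta}\}\,\lambda(d\omega)\lambda(d\omega')$. Fix $\omega$ and $\omega'$, let $\kappa=k+k'$ be the total number of functions $g$ that they contain, and put $N=n^7$.

\emph{Step 1: a finite net.} For each of these $g$, partition the real line into the singletons at the quantiles of $g(X)$ of orders $1/N,\dots,(N-1)/N$ and the complementary open intervals. There are at most $2N$ cells, and each open cell has probability at most $1/N$. Consider the step functions that equal $-1$ to the left of some cell, $1$ to its right, and a constant in $\{-1,0,1\}$ on it. There are at most $6N$ of them. Let $\mathcal U$ be the set of pairs $(u,u')$ obtained from $(u_{\omega,\theta},u_{\omega',\theta})$ by replacing every factor by such a step function of the corresponding $g(x)$. This set depends neither on $\theta$ nor on the data, and $|\mathcal U|\le(6N)^\kappa$. Let
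\[
\Xi^*=\max\frac{|\Lambda\{u,u'\}-\Lambda\{v,v'\}|}{|u-v|_P+|u'-v'|_P+n^{-1/2}},
\]
where the maximum is over $\Lambda\in\mathcal L$ and $(u,u'),(v,v')\in\mathcal U$. By multilinearity, each difference in the numerator is a sum of at most four values of $\Lambda$, each having $u-v$ or $u'-v'$ as an argument. By Lemma \ref{lem-mom}, each ratio has $L^q$ norm at most $Cq^3$. Taking $q=\log\{(n+3)(6N)^{2\kappa}\}$ gives
\[
\|\Xi^*\|_{L^2}\le C\kappa^3\log^3n .
\]

\emph{Step 2: passage to all centres.} Let $E$ be the event that, for one of the $\kappa$ functions $g$, two of the values $g(X_1),\dots,g(X_n)$ lie in the same open cell. Then $\PP(E)\le\kappa n^2/N$.

Outside $E$, every function $\sgn(\,\cdot-t)$ agrees with one of our step functions at all the points $g(X_i)$, and differs from it only within one open cell. If $t$ is a singleton cell, the function itself is one of the step functions. Otherwise use the open cell containing $t$, and choose the constant to match the sample point in that cell, if there is one.

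Thus, outside $E$, each pair $(u_{\omega,\theta},u_{\omega',\theta})$ agrees with a member of $\mathcal U$ except on a set that has $P$-measure at most $\kappa/N$ and contains no observation. Passing to that member moves each function by at most $2\sqrt{\kappa/N}$ in $|\cdot|_P$.

Each form is a polynomial of degree at most four in the values $u_j(X_i)$ and the $P$-integrals of products of its arguments. The absolute values of its coefficients sum to at most $Cn^2$. Therefore $|\Lambda|\le Cn^2$ always, and the replacement above changes $\Lambda$ by at most $Cn^2\kappa/N$. It follows that, for all $\theta$ and all $\Lambda\in\mathcal L$,
\begin{multline*}
|\Lambda\{u_{\omega,\theta},u_{\omega',\theta}\}-\Lambda\{u_{\omega,0},u_{\omega',0}\}|\\
\le\Xi(\omega,\omega')\big(|u_{\omega,\theta}-u_{\omega,0}|_P+|u_{\omega',\theta}-u_{\omega',0}|_P+n^{-1/2}\big),
\end{multline*}
where $\Xi(\omega,\omega')=C(\kappa\Xi^*+\kappa+n^{5/2}\mathbf 1_E)$. This variable is jointly measurable in the data and $(\omega,\omega')$, and $\E\,\Xi(\omega,\omega')^2\le C\kappa^8\log^6n$.

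\emph{Step 3: integration.} Integrate the last inequality with respect to $|\lambda|\otimes|\lambda|$, and use the Cauchy--Schwarz inequality and \eqref{eq-dist}. The lemma follows with $\Xi_n^2=C\iint\Xi(\omega,\omega')^2\,d|\lambda|\,d|\lambda|$, since $\kappa^8$ is integrable.
\end{proof}

\begin{lemma}\label{lem-pos}
If $Y_n\ge0$, and $Z_n$ and $Z_n+Y_n$ converge in distribution to the same real random variable, then $Y_n\ip0$.
\end{lemma}

\begin{proof}
The nonnegative variables $\arctan(Z_n+Y_n)-\arctan Z_n$ have expectations tending to zero. On $\{|Z_n|\le a,\ Y_n\ge\epsilon\}$ they exceed a positive constant depending only on $a$ and $\epsilon$. Since $(Z_n)$ is tight, the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm-known}}

\begin{proof}
The variables $T_{i,h}=\inp{U_i}{U_{i+h}}$ are centred and mutually orthogonal, with variance $\sigma^2$. We must show that
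\[
\Lambda_2[0]=\frac{\tilde Q_{n,H}-\nu\sigma^2}{\sqrt H}
=\frac1{n\sqrt H}\sum_{h\le H}\ \sum_{i,j\le n-h}\big(T_{i,h}T_{j,h}-\E[T_{i,h}T_{j,h}]\big)\id\N(0,2\sigma^4).
\]
By \eqref{eq-bern}, the terms with $j\in\{i-h,i,i+h\}$ contribute $O_P(\sqrt{H/n})$. Call the remaining triples $(i,j,h)$ regular. For a regular triple, $T_{i,h}T_{j,h}$ has conditional mean zero given any three of its four observations. Two such products are therefore orthogonal unless they involve the same four observations, and at most $24$ triples share a given set of four. Consequently any set of $o(n^2H)$ regular triples contributes $o_P(1)$.

Let $L=\lceil\sqrt{nH}\rceil$ and $m=\lfloor n/L\rfloor$, so that $H=o(L)$ and $m\to\infty$. Divide $\{1,\dots,mL\}$ into $m$ consecutive blocks of length $L$. Let $Y_b\in\mathbb R^H$ have $h$th coordinate $\sum_iT_{i,h}$, summed over those $i$ for which $i$ and $i+h$ both lie in block $b$. The $Y_b$ are iid and centred, with covariance matrix $\Omega=\sigma^2\operatorname{diag}(L-h)_{h\le H}$.

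The sum $\sum_{b\ne b'}Y_b^\top Y_{b'}$ consists of regular terms. In each omitted triple, either one of the two pairs is not contained in a block, or both pairs lie in the same block. The number of omitted triples is thus at most $H\{2n(mH+L)+nL\}=o(n^2H)$. Hence
\[
\Lambda_2[0]=\frac2{n\sqrt H}\sum_{b<b'}Y_b^\top Y_{b'}+o_P(1).
\]

Theorem 1 of Hall (1984), applied to the degenerate kernel $x^\top y$, states that $\sum_{b<b'}Y_b^\top Y_{b'}$ divided by $(m^2\operatorname{tr}\Omega^2/2)^{1/2}$ is asymptotically standard normal if
\[
\frac{\operatorname{tr}\Omega^4+m^{-1}\E(Y_1^\top Y_2)^4}{(\operatorname{tr}\Omega^2)^2}\to0 .
\]
Here $\operatorname{tr}\Omega^2\sim\sigma^4HL^2$ and $\operatorname{tr}\Omega^4\le HL^4$. By \eqref{eq-four} with sample size $L$, we have $\E(y^\top Y_1)^4\le CL^2\|y\|^4$ for all $y\in\mathbb R^H$. In particular $\E\|Y_2\|^4\le CH^2L^2$, and so $\E(Y_1^\top Y_2)^4\le CH^2L^4$. The displayed ratio is therefore $O(1/H+1/m)$. Since $mL/n\to1$, the limiting variance of $\Lambda_2[0]$ is $2\sigma^4$.
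\end{proof}

\subsection{Proof of Theorem \ref{thm-main}}

\begin{proof}
Apply Lemma \ref{lem-unif} to $\Lambda_2,\Lambda_3,\Lambda_4$, to $\Lambda_1^y$ for the $n-1$ coordinate vectors $y$, and to $\Lambda_1^*:=\Lambda_1^y$ with $y_h=c_hH^{-1/2}\mathbf 1\{h\le H\}$. In part (i) take $H=1$. Put $B_n=\sqrt n\|F(\hmu)\|^2$. Substituting $\hat U_i=V_i(\hmu)+F(\hmu)$ in \eqref{eq-rho} gives
\begin{equation}\label{eq-decomp}
\sqrt n\hat\rho_h=W_h(\hmu)+\ell_h(\hmu)+c_hB_n,\qquad \sqrt n\tilde\rho_h=W_h(0).
\end{equation}
By \eqref{eq-M},
\begin{equation}\label{eq-BB}
|\ell_h(\hmu)|\le3M_n\|F(\hmu)\|,\qquad \|\bar S_n-F(\hmu)\|\le\frac{M_n}{\sqrt n},\qquad
|\hat B_n^{1/2}-B_n^{1/2}|\le\frac{M_n}{n^{1/4}} .
\end{equation}

(i) Let $\delta=\|\bar S_n\|+n^{-1/2}\le2$. Then $\|F(\hmu)\|\le(1+M_n)\delta$ and $|B_n-\hat B_n|\le M_n(\|F(\hmu)\|+\|\bar S_n\|)$. By Lemma \ref{lem-unif}, \eqref{eq-decomp} and \eqref{eq-BB}, the bound \eqref{eq-exp} holds with $D_n=C(1+M_n)(\Xi_n+M_n)$. The Cauchy--Schwarz inequality gives $\E D_n\le C\log^3n$.

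Before proving the other parts, we record the consequences of the condition
\begin{equation}\label{eq-crude}
B_n=O_P(\log^3n).
\end{equation}
It gives $\|F(\hmu)\|=O_P(n^{-1/4}\log^{3/2}n)$. Hence Lemma \ref{lem-unif} yields
\begin{equation}\label{eq-equi}
\max_{\Lambda\in\mathcal L}|\Lambda[\hmu]-\Lambda[0]|=o_P(1),
\end{equation}
and the right side of \eqref{eq-exp} is $o_P(1)$. Expanding the square in $\sigma_\theta^2$ shows that $|\sigma_\theta^2-\|\mathcal C(\theta)\|_2^2|\le2\|F(\theta)\|^2$. By \eqref{eq-ident}, \eqref{eq-four} and \eqref{eq-equi},
\begin{equation}\label{eq-sig}
\sqrt n\,|\hat\sigma^2-\sigma_{\hmu}^2|\le|\Lambda_4[\hmu]|+2B_n=O_P(1)+2B_n .
\end{equation}
Moreover $\|\mathcal C(\theta)-\mathcal C(0)\|_2\le2(2\|F(\theta)\|)^{1/2}$ by \eqref{eq-self}. Thus \eqref{eq-crude} also implies $\hat\sigma\ip\sigma$.

(ii) If $\hat B_n\ip0$, then \eqref{eq-crude} holds by \eqref{eq-BB}, and \eqref{eq-clt} follows from \eqref{eq-exp} and \eqref{eq-oracle}.

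Conversely, assume \eqref{eq-clt}. Then $\sqrt n(\hat\rho_1-\tilde\rho_1)$ is tight. Part (i) with $\delta\le2$ gives $\hat B_n=O_P(\log^3n)$, and hence \eqref{eq-crude}. A second application of part (i) gives $\sqrt n\hat\rho_1=\sqrt n\tilde\rho_1+c_1\hat B_n+o_P(1)$. Lemma \ref{lem-pos} now shows that $\hat B_n\ip0$.

(iii) Let $\beta_n=H^{1/4}B_n$. By \eqref{eq-BB}, $H^{1/4}\hat B_n\ip0$ is equivalent to $\beta_n\ip0$, and this implies \eqref{eq-crude}.

The limit \eqref{eq-many} also implies \eqref{eq-crude}. Indeed, it gives $\hat Q_{n,H}=O_P(H)$, since $\hat\sigma\le1$. By \eqref{eq-decomp}, Lemma \ref{lem-unif} and the triangle inequality in $\mathbb R^H$,
\[
c_H\sqrt H\,B_n\le\hat Q_{n,H}^{1/2}+\tilde Q_{n,H}^{1/2}+\sqrt H(2\Xi_n+3M_n)=O_P(\sqrt H\log^3n).
\]
We may therefore assume \eqref{eq-crude} in both directions.

Square \eqref{eq-decomp}, sum over $h\le H$, and use \eqref{eq-ident}. This gives
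\begin{align*}
\frac{\hat Q_{n,H}-\nu\hat\sigma^2}{\sqrt H}
={}&\Lambda_2[\hmu]+2\Lambda_3[\hmu]+2B_n\Lambda_1^*[\hmu]+\frac{\nu(\sigma_{\hmu}^2-\hat\sigma^2)}{\sqrt H}\\
&+\frac1H\sum_{h\le H}\big(c_h\beta_n+H^{1/4}\ell_h(\hmu)\big)^2 .
\end{align*}
Since $\Lambda_3[0]=0$, the first two terms sum to $\Lambda_2[0]+o_P(1)$. The third is $H^{-1/4}\beta_nO_P(1)$, by \eqref{eq-four} and \eqref{eq-equi}. The fourth is at most $\sqrt{H/n}\,(O_P(1)+2\beta_n)$ in absolute value, by \eqref{eq-sig}. In the last term, $c_h\to1$ uniformly in $h\le H$, and
\[
\max_hH^{1/4}|\ell_h(\hmu)|\le3M_nH^{1/8}n^{-1/4}\beta_n^{1/2}=o_P(1)\,\beta_n^{1/2}.
\]
Altogether,
\[
\sqrt2\,\hat\sigma^2\hat Z_{n,H}=\Lambda_2[0]+\beta_n^2+o_P(1)(1+\beta_n^2).
\]
By Theorem \ref{thm-known}, $\Lambda_2[0]\id\N(0,2\sigma^4)$. So $\beta_n\ip0$ implies \eqref{eq-many}. Conversely, \eqref{eq-many} forces $\beta_n=O_P(1)$, so that the remainder is $o_P(1)$. Then $\Lambda_2[0]+\beta_n^2\id\N(0,2\sigma^4)$, and Lemma \ref{lem-pos} gives $\beta_n\ip0$.
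\end{proof}

\subsection{Proof of Corollary \ref{cor}}\label{app-cor}

\begin{proof}
(i) The observations are almost surely distinct, so \eqref{eq-ties} gives $\hat B_n\le n^{-3/2}$.

(ii) Under \eqref{eq-ball}, the function $\epsilon(t)=t^{-1/2}\PP(\|X\|\le t)$ is bounded and tends to zero as $t\downarrow0$. By \eqref{eq-lip} and dominated convergence, as $\theta\to0$,
\[
\|F(\theta)\|\le2\E\min\Big(1,\frac{\|\theta\|}{\|X\|}\Big)
=2\|\theta\|^{1/2}\int_0^1\epsilon(\|\theta\|/s)\,s^{-1/2}\,ds=o(\|\theta\|^{1/2}).
\]
Hence $B_n\ip0$ for every root-$n$ estimator, and $\hat B_n\ip0$ by \eqref{eq-BB}.

For the converse, let $e$ be a unit vector and $t>0$. If $\|x\|\le t/2$, then $\inp{S(x+te)}{e}\ge1/3$ and $\inp{S(x-te)}{e}\le-1/3$. Thus \eqref{eq-self} gives
\begin{equation}\label{eq-lowF}
\PP(\|X\|\le t/2)\le\tfrac92\|F(te)-F(-te)\| .
\end{equation}
Suppose that \eqref{eq-clt} holds for the two nonrandom estimators $\hmu=\pm n^{-1/2}e$, for which $\sqrt n\hmu$ is uniformly tight. Theorem \ref{thm-main}(ii) and \eqref{eq-BB} give $\|F(\pm n^{-1/2}e)\|=o(n^{-1/4})$. By \eqref{eq-lowF}, $\PP(\|X\|\le n^{-1/2}/2)=o(n^{-1/4})$, and \eqref{eq-ball} follows by monotonicity.

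(iii) Here $\|F(\theta)\|\le2\|\theta\|^{3/4}\E\|X\|^{-3/4}$. So $B_n$, and hence $\hat B_n$, is $O_P(n^{-1/4})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-dep}}

Write $\bar U=n^{-1}\sum_iU_i$ and $\Delta_i=\hat U_i-U_i$. Since signs have norm at most one,
\begin{equation}\label{eq-delta}
|\hat\rho_h-\tilde\rho_h|\le\frac2n\sum_{i=1}^n\|\Delta_i\| .
\end{equation}
We first locate the sample median by the usual convexity argument.

\begin{lemma}\label{lem-med}
Suppose that $\PP(X=0)=0$, $\sum_k\alpha(k)\le K$ and $A\succeq K^{-1}I$. Then $\E\|\bar U\|^2\le C_K/n$. Outside an event of probability at most $C_K/n$, every sample spatial median satisfies $\|\hmu\|\le4K\|\bar U\|$.
\end{lemma}

\begin{proof}
Let $A_n$ be the empirical version of $A$. Bounded Hilbert-valued variables $\xi,\eta$ whose $\sigma$-fields have mixing coefficient $\alpha$ satisfy
\[
|\E\inp{\xi}{\eta}-\inp{\E\xi}{\E\eta}|\le C\alpha\|\xi\|_\infty\|\eta\|_\infty
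\]
(Dehling and Philipp, 1982). Apply this to the $U_i$, and separately to the scalar and Hilbert--Schmidt parts of $A_n$. We obtain $\E\|\bar U\|^2+\E\|A_n-A\|_{\rm op}^2\le C_K/n$. So, outside an event of probability at most $C_K/n$, we have $A_n\succeq(2K)^{-1}I$ and $4K\|\bar U\|<1$.

For $x\ne0$ and $\|\theta\|\le1$, put $r=\|x-\theta\|$ and $a=\inp{S(x)}{x-\theta}=\|x\|-\inp{S(x)}{\theta}$. Then
\[
\|\theta\|^2-\inp{S(x)}{\theta}^2=r^2-a^2\le2(1+\|x\|)(r-a).
\]
Averaging over the sample gives
\[
\frac1n\sum_{i=1}^n(\|X_i-\theta\|-\|X_i\|)\ge-\inp{\bar U}{\theta}+\frac12\inp{A_n\theta}{\theta}
\ge-\|\bar U\|\|\theta\|+\frac{\|\theta\|^2}{4K}.
\]
By convexity, the left side is nonpositive at $\theta=\hmu/\max(1,\|\hmu\|)$. This point therefore has norm at most $4K\|\bar U\|<1$, and so it equals $\hmu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-dep}]
(i) By \eqref{eq-lip}, \eqref{eq-delta} and the ergodic theorem, for each $t>0$ we have $\limsup_n|\hat\rho_h-\tilde\rho_h|\le4\E\min(1,t/\|X\|)$ almost surely. The bound tends to zero with $t$, and $\tilde\rho_h\to\rho_h$ almost surely.

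(ii) Fix $a>0$ and put $z_i=an^{-1/2}/\|X_i\|$. On the event $\|\hmu\|\le an^{-1/2}$, Lemma \ref{lem-geo} gives
\[
\|\Delta_i+J_i\hmu\|\le Cz_i\min(1,z_i),\qquad |\inp{\Delta_i}{\Delta_{i+h}}|\le4z_i\min(1,z_{i+h}).
\]
Since $\E\|X\|^{-1}<\infty$, both right sides have expectation $o(n^{-1/2})$ by dominated convergence. As $a$ is arbitrary,
\begin{equation}\label{eq-lin}
\frac1n\sum_{i=1}^n\|\Delta_i+J_i\hmu\|+\frac1n\sum_{i=1}^{n-h}|\inp{\Delta_i}{\Delta_{i+h}}|=o_P(n^{-1/2}).
\end{equation}
The operators $J_i$ are self-adjoint, so
\[
\hat\rho_h-\tilde\rho_h=-\Big\langle\frac1n\sum_{i=1}^{n-h}(J_iU_{i+h}+J_{i+h}U_i),\ \hmu\Big\rangle+o_P(n^{-1/2}).
\]
The average converges to $b_h$ in norm by the ergodic theorem in $\HH$.

(iii) The operator $A$ is a multiple of the identity minus a compact positive operator. Hence the infimum of $\inp{Ae}{e}$ over unit vectors is attained. It can vanish only if $U_0=\pm e$ almost surely, which is excluded. Thus $\Gamma\succeq A\succeq K^{-1}I$ for some $K$, and Lemma \ref{lem-med} gives $\|\hmu\|=O_P(n^{-1/2})$.

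On the event $\|\hmu\|\le an^{-1/2}$, \eqref{eq-ties} bounds $\|\bar S_n\|$ by the fraction of observations with $\|X_i\|\le an^{-1/2}$. This fraction has expectation $o(n^{-1/2})$, because $\E\|X\|^{-1}<\infty$. So $\|\bar S_n\|=o_P(n^{-1/2})$.

The ergodic theorem, applied to the scalar and Hilbert--Schmidt parts of $J_i$, shows that $n^{-1}\sum_iJ_i\to\Gamma$ in operator norm. By \eqref{eq-lin}, $\hmu=\Gamma^{-1}\bar U+o_P(n^{-1/2})$. Part (ii) now yields
\[
\sqrt n(\hat\rho_h-\rho_h)=n^{-1/2}\sum_{i=1}^n(\psi_{i,h}-\E\psi_{i,h})+o_P(1).
\]
A bounded stationary real sequence with summable strong mixing coefficients has absolutely summable covariances and satisfies the central limit theorem, with a possibly degenerate limit (Ibragimov and Linnik, 1971, Theorem 18.5.4). Applying this to linear combinations of $\psi_{i,1},\dots,\psi_{i,H}$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm-minimax}}

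\begin{proof}[Proof of the upper bound in (i)]
Let $r=\|\hmu\|$. If $r=0$, all the $\Delta_i$ vanish. Otherwise put
\[
d_i=\|X_i\|+\|X_i-\hmu\|\ge\max(r,\|X_i\|)\ge r^{1-p}\|X_i\|^p .
\]
There are no ties, so \eqref{eq-mono} and \eqref{eq-ties} give
\[
\frac1n\sum_id_i\|\Delta_i\|^2\le2\inp{\bar U-\bar S_n}{\hmu}\le2r(\|\bar U\|+1/n).
\]
By the Cauchy--Schwarz inequality,
\[
\Big(\frac1n\sum_i\|\Delta_i\|\Big)^2\le2r^p(\|\bar U\|+1/n)\,\frac1n\sum_i\|X_i\|^{-p}.
\]
Now use \eqref{eq-delta}, Lemma \ref{lem-med} and the Cauchy--Schwarz inequality once more. Since $1+p\le2$,
\[
\E|\hat\rho_h-\tilde\rho_h|\le C_K\big\{\E(\|\bar U\|+1/n)^{1+p}\big\}^{1/2}+C_K/n\le C_Kn^{-(1+p)/4}.
\]
The covariance inequality in the proof of Lemma \ref{lem-med} gives $\E|\tilde\rho_h-\rho_h|\le C_{K,h}n^{-1/2}$, and the bound follows.
\end{proof}

Both remaining constructions lie in a plane in $\HH$, which we identify with $\mathbb R^2$. Let the $\xi_i$ be iid uniform on $\{-1,1\}$, and put $\eta_i=\xi_i\xi_{i+h}$. The $\eta_i$ are pairwise independent uniform signs, and $\eta_i$ is independent of $\xi_i$. Let the $R_i$ be iid uniform on $[1,2]$. The sequences $(\xi_i)$ and $(R_i)$, and the iid sequences introduced below, are mutually independent. The series we construct are stationary and $h$-dependent, so $\sum_k\alpha(k)\le h/4$. The factors $R_i$ rule out ties.

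\begin{proof}[Proof of the lower bound in (i)]
We place a thin cluster near the median. It has little effect on the position of the median along its axis, but it makes $\rho_h$ sensitive to that position.

For $0<t\le1/2$ put $a=t^p/2$ and $s=t^{(1-p)/2}$, so that $as^2=t/2$. Let the $I_i$ be iid Bernoulli variables with mean $a$, and let the $\zeta_i$ be iid signs with mean $\tau$. Define
\[
X_i=\begin{cases}R_i(\zeta_i,\ \xi_i),&I_i=0,\\ tR_i(\eta_i,\ s\xi_i),&I_i=1.\end{cases}
\]
The law of $X_i$ is invariant under reflection in the first axis, so $F((\vartheta,0))$ has second coordinate zero for every $\vartheta$. Our first series has $\tau=0$ and $\mu=0$.

For the second series we choose $\tau$ so that $\mu=(t/2,0)$. With $f(y,z)=y/\sqrt{y^2+z^2}$ and $R=R_0$, the first coordinate of $F((t/2,0))$ is
\begin{multline*}
\frac{1-a}2\,\E\big[(1+\tau)f(R-\tfrac t2,R)-(1-\tau)f(R+\tfrac t2,R)\big]\\
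+\frac a2\,\E\big[f(R-\tfrac12,sR)-f(R+\tfrac12,sR)\big].
\end{multline*}
Since $0\le1-f(y,z)\le z^2/(2y^2)$ for $y>0$, the second term is at most $Cas^2\le Ct$ in absolute value. The first term is affine in $\tau$, with slope at least $c$ and intercept at most $Ct$ in absolute value. Hence, for $t$ below an absolute constant, there is a root $\tau$ with $|\tau|\le Ct<1$.

Both series belong to $\mathcal P(p,K)$. Indeed, $\|X_i-\mu\|\ge1$ when $I_i=0$, and $\|X_i-\mu\|\ge t/2$ when $I_i=1$. Thus $\E\|X-\mu\|^{-p}\le1+a(2/t)^p\le2$. The event $I_i=0$ has probability at least $1/2$. On it, $\|X_i-\mu\|\le4$ and both squared coordinates of $U_i$ are at most $3/4$. By the reflection symmetry $A$ is diagonal, so $A\succeq I/40$.

Next we compute $\rho_h$. Write $U_i=(E_i,\xi_iG_i)$ with $G_i>0$. The pair $(E_i,G_i)$ is a function of $(I_i,R_i,\zeta_i,\eta_i)$. These vectors are independent for $i=0$ and $i=h$, and $\E E_i=0$. Therefore
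\[
\rho_h=\E[\eta_0G_0G_h]=\E[\eta_0G_0]\,\E G_0,\qquad\text{with }\E G_0\ge1/4 .
\]
In the first series $G_0$ does not depend on $\eta_0$, so $\rho_h=0$. In the second, since $s\le1$,
\[
\E[\eta_0G_0]=\frac a2\,\E\Bigg[\frac{sR}{\sqrt{(R-\frac12)^2+s^2R^2}}-\frac{sR}{\sqrt{(R+\frac12)^2+s^2R^2}}\Bigg]\ge c\,as .
\]
The two values of $\rho_h$ thus differ by some $\delta\ge c\,t^{(1+p)/2}$.

The two samples are the same function of the underlying variables, and only the law of $\zeta_1,\dots,\zeta_n$ differs. The chi-square bound shows that the total variation distance $d$ between their laws is at most $\frac12\{(1+\tau^2)^n-1\}^{1/2}$. Take $t=c_0n^{-1/2}$, with $c_0$ so small that $d\le1/2$. By Le Cam's two-point argument, the two risks of any $T_n$ sum to at least $\delta(1-d)\ge c\,n^{-(1+p)/4}$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $t_1=1$. We choose $0<t_j\le2^{-j^2}$, $j\ge2$, recursively below. Let the $L_i$ be iid with $\PP(L_i=j)=2^jt_j$ for $j\ge2$. The remaining mass, which is at least $1/2$, is placed at $1$. Define $\phi_i\in(0,\pi/2)$ by $\sin\phi_i=2^{-L_i}$, and set
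\[
X_i=R_it_{L_i}(\eta_i\cos\phi_i,\ \xi_i\sin\phi_i).
\]
This series is bounded and not concentrated on a line, and it has $\mu=0$ and $\rho_h=0$. For $0\le p<1$ we have $\E\|X\|^{-p}\le1+\sum_{j\ge2}2^jt_j^{1-p}<\infty$.

Let $X^{(k)}$ be the series obtained by replacing every $L_i>k$ by $1$. Its law depends only on $t_1,\dots,t_k$. It also has $\mu=0$ and $\rho_h=0$, and it satisfies the hypotheses of Theorem \ref{thm-dep}(iii). So its sample autocorrelation satisfies $\sqrt n\hat\rho_h^{(k)}\id\N(0,v_k^2)$ for some $v_k\ge0$. We claim that $v_k\to\infty$.

The following calculation refers to $X^{(k)}$. On the plane, since $\eta_0\xi_0=\xi_h$,
\[
J_0=\frac1{\|X_0\|}\begin{pmatrix}\sin^2\phi_0&-\xi_h\sin\phi_0\cos\phi_0\\-\xi_h\sin\phi_0\cos\phi_0&\cos^2\phi_0\end{pmatrix}.
\]
Hence $\Gamma$ is diagonal. Both coordinates of $U_0$ contain the factor $\xi_0$, so $\E J_hU_0=0$. Computing $\E J_0U_h$ gives $\Gamma^{-1}b_h=(-D_k,0)$, where
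\[
D_k=\frac{\E[\sin\phi_0\cos\phi_0/\|X_0\|]\ \E\sin\phi_0}{\E[\sin^2\phi_0/\|X_0\|]}
\ge\frac{\frac{\sqrt3}4(k-1)\cdot\frac14}{\frac14+\sum_{j\ge2}2^{-j}}\ge\frac{k-1}{10}.
\]
Thus $\psi_{i,h}=\inp{U_i}{U_{i+h}}+D_k\eta_i\cos\phi_i$. The first summands are $2h$-dependent and bounded by one. The variables $\eta_i\cos\phi_i$ are uncorrelated, with variance at least $3/4$. The triangle inequality in $L^2$ gives $v_k\ge D_k/2-\sqrt{4h+1}$, which proves the claim.

Given $t_1,\dots,t_k$, choose $n_k>n_{k-1}$, where $n_0=h$, so that at sample size $n_k$
\[
\PP\big(\sqrt{n_k}\,|\hat\rho_h^{(k)}|\ge v_k/2\big)\ge1/2 .
\]
Then put $t_{k+1}=\min\{2^{-(k+1)^2},4^{-(k+1)}/n_k\}$. The first $n_k$ terms of $X$ and $X^{(k)}$ differ with probability at most $n_k\sum_{j>k}2^jt_j\le2^{-k}$. Consequently, for the series $X$ at sample size $n_k$,
\[
\PP\big(\sqrt{n_k}\,|\hat\rho_h-\rho_h|\ge v_k/2\big)\ge1/2-2^{-k}.
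\]
Since $v_k\to\infty$, the sequence $\sqrt n(\hat\rho_h-\rho_h)$ is not tight.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{3pt}

\noindent\hspace*{-1.5em}Alon, N. and A. Naor (2006). Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM Journal on Computing} 35, 787--803.

Bai, L., H. Dette, and W. Wu (2025). A portmanteau test for multivariate non-stationary functional time series with an increasing number of lags. arXiv:2501.00118.

Boente, G., D. Rodriguez, and M. Sued (2019). The spatial sign covariance operator: Asymptotic results and applications. \emph{Journal of Multivariate Analysis} 170, 115--128.

Bosq, D. (2000). \emph{Linear Processes in Function Spaces}. Springer.

Cardot, H., P. C\'enac, and P.-A. Zitt (2013). Efficient and fast estimation of the geometric median in Hilbert spaces with an averaged stochastic gradient algorithm. \emph{Bernoulli} 19, 18--43.

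Characiejus, V. and G. Rice (2020). A general white noise test based on kernel lag-window estimates of the spectral density operator. \emph{Econometrics and Statistics} 13, 175--196.

de la Pe\~na, V. H. and E. Gin\'e (1999). \emph{Decoupling: From Dependence to Independence}. Springer.

Dehling, H. and W. Philipp (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. \emph{Annals of Probability} 10, 689--701.

D\"urre, A., D. Vogel, and D. E. Tyler (2014). The spatial sign covariance matrix with unknown location. \emph{Journal of Multivariate Analysis} 130, 107--117.

Gervini, D. (2008). Robust functional estimation using the median and spherical principal components. \emph{Biometrika} 95, 587--600.

Gnettner, F., H. Yeon, and P. Kokoszka (2026). Dimension-invariant uniform consistency of the empirical spatial distribution function and its associated spatial depth estimator. arXiv:2607.16092.

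Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{Journal of Multivariate Analysis} 14, 1--16.

Hong, Y. (1996). Consistent testing for serial correlation of unknown form. \emph{Econometrica} 64, 837--864.

H\"ormann, S. and P. Kokoszka (2010). Weakly dependent functional data. \emph{Annals of Statistics} 38, 1845--1884.

Ibragimov, I. A. and Yu. V. Linnik (1971). \emph{Independent and Stationary Sequences of Random Variables}. Wolters-Noordhoff.

Kemperman, J. H. B. (1987). The median of a finite measure on a Banach space. In \emph{Statistical Data Analysis Based on the $L_1$-Norm and Related Methods}, 217--230. North-Holland.

Kokoszka, P., G. Rice, and H. L. Shang (2017). Inference for the autocovariance of a functional time series under conditional heteroscedasticity. \emph{Journal of Multivariate Analysis} 162, 32--50.

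Krivine, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif sur les sph\`eres. \emph{Advances in Mathematics} 31, 16--30.

Ljung, G. M. and G. E. P. Box (1978). On a measure of lack of fit in time series models. \emph{Biometrika} 65, 297--303.

L\'opez-Oriona, \'A., Y. Sun, and H. L. Shang (2026). White noise testing for functional time series via functional quantile autocorrelation. arXiv:2601.09371.

Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability} 18, 1269--1283.

Mestre, G., J. Portela, G. Rice, A. Mu\~noz San Roque, and E. Alonso (2021). Functional time series model identification and diagnosis by means of auto- and partial autocorrelation analysis. \emph{Computational Statistics \& Data Analysis} 155, 107108.

Paindaveine, D. and T. Verdebout (2016). On high-dimensional sign tests. \emph{Bernoulli} 22, 1745--1769.

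Yeh, C.-K., G. Rice, and J. A. Dubin (2023). Functional spherical autocorrelation: A robust estimate of the autocorrelation of a functional time series. \emph{Electronic Journal of Statistics} 17, 650--687. Statements and theorem numbers are quoted from arXiv:2207.05806 (July 2022).

Zhao, P., D. Chen, and Z. Wang (2023). Spatial-sign based high dimensional white noises test. arXiv:2303.10641.

\endgroup
\end{document}
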